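# Layerwise Certificates for Deep Neural Network Feedback Systems Collapse to Small-Gain Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipativity certificates for feedback loops with a deep neural network (NN) use one constraint per layer. They cost much more than small-gain tests, but they are expected to retain the coupling between the plant and the network. We prove that depth removes this advantage. Under a mild sign condition, every quadratic layerwise certificate for $N$ layers yields a matrix-weighted small-gain certificate once the loop gain is multiplied by $\cos^{N+1}(\pi/(N+1))$. This covers the full-order semidefinite program (SDP), and the factor is optimal for every $N\ge2$. Our main theorem shows that higher degree does not help. For $N\ge4$, homogeneous polynomial constraints of *any* degree, with any storage function, yield a small-gain certificate at the factor $\max\{1/16,e^{-400/N}\}$. The factors do not depend on the widths, the weights or the plant. In particular, the layerwise polynomial hierarchy fails to converge already for four scalar layers. The obstruction disappears when the constraints may depend on the plant state. That hierarchy is complete, and for single-input single-output networks with nonnegative weights it succeeds at a degree independent of depth and width.

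## I. Introduction

Feedback loops with neural networks are commonly certified by the method of quadratic constraints [2]. One writes an inequality for each layer, adds these inequalities to a dissipation inequality for the plant, and checks the sign of the sum [3], [4]. The resulting SDP grows with the number of neurons. A cheaper method bounds the Lipschitz constant of the network [5], [6] and applies the small-gain theorem. That method cannot use the sign or the phase of the feedback.

Wang, Seiler, Dullerud and Hu [1] study the tradeoff between the two methods. They split the full-order SDP into a plant condition and a network condition, linked by three matrices. The matrices $Y_1$ and $Y_2$ weight the input and the output of the network, and the cross term $Y_3$ couples them. The choice $Y_3=0$ gives a weighted small-gain test. This decomposition raises the question of how much the cross term is worth for a deep network. One can also ask whether stronger layer constraints make it worth more. Candidates include complete families of quadratic constraints [7] and polynomial constraints [8]–[10].

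The closest earlier results concern the secant criterion. For a cycle of $n$ output strictly passive blocks, it improves on the small-gain condition by the factor $\sec^n(\pi/n)$ [11], [12]. Chaffey, Forni and Sepulchre [13] give a graphical version, and Pates [14] extends it to other disk-shaped indices. These results fix one scalar quadratic index per block. They do not bound what can be certified when the multipliers are optimized for given weight matrices and a given multivariable plant. Compositional phase bounds [15] give further sufficient conditions. Approximation guarantees for Lipschitz SDPs [16] concern the gain estimate itself. We know of no earlier bound on the advantage of layerwise certificates over small-gain tests that is uniform in the network, the plant and the degree.

The contributions are as follows.

- For quadratic constraints, the largest possible advantage in loop gain over weighted small-gain tests is exactly $\sec^{N+1}(\pi/(N+1))$ (Theorem 1). The small-gain certificate uses the original multipliers, rescaled geometrically. A similar bound holds for sectors that exclude zero (Theorem 2).
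- For homogeneous polynomial constraints of arbitrary degree, the advantage is at most $\min\{16,e^{400/N}\}$ (Theorem 3). The order $1/N$ is optimal. The result extends to overlapping groups of layers and to dynamic multipliers.
- If the constraints may depend on the plant state, they certify every loop that is exponentially stable under all activation slopes (Theorem 4).

Section II defines the two kinds of certificate. Section III treats quadratic constraints, and Section IV treats arbitrary degree. Section V studies state-dependent constraints. Section VI discusses implications and limitations. Proofs are in the appendices.

## II. Problem Formulation

### A. Notation

A *form* is a real homogeneous polynomial. Throughout, $\nu\ge2$ is an even integer. A function $X$ is *$\nu$-homogeneous* if $X(tu)=t^\nu X(u)$ for all real $t$. We identify a quadratic form with its symmetric matrix and extend it to complex vectors as a Hermitian form. An inequality between forms is *strict* if it is strict at every nonzero argument. We write $\|u\|_\Lambda^2=u^*\Lambda u$. The joint spectral radius of a set of matrices is denoted by $\operatorname{jsr}$.

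### B. System Model and Objectives

We use the model of [1]. The network $w=\Delta_{\rm NN}(v)$ consists of $N$ layers

$$u\mapsto\phi(W_lu+b_l),\qquad l=1,\dots,N, \tag{1}$$

where $\phi$ acts componentwise and has slopes in $[0,1]$. It is connected to a linear plant with disturbance $d$, performance output $e$, and an uncertain block with output $q$. The uncertain block satisfies a hard incremental integral quadratic constraint (IQC), $\sum_{k\le K}r_k^{\mathsf T}Mr_k\ge0$ for all $K$.

From now on, signals denote differences between two trajectories. Let $\zeta$ collect the plant state and the IQC filter state, and put $\xi=(\zeta,q,d)$. Then

$$\zeta^+=A\zeta+B_1w+B_2q+B_3d,\qquad v=E\xi, \tag{2}$$

and $r,e$ are linear in $(\xi,w)$. Set $\bar W_1=W_1E$ and $\bar W_l=W_l$ for $l\ge2$. The increments across layer $l$ lie in

$$\mathcal G_l=\{(u,S\bar W_lu): S\text{ diagonal},\ 0\preceq S\preceq I\}. \tag{3}$$

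A *path* is any tuple $h=(h^0,\dots,h^N)$ of vectors of the appropriate sizes, with $h^0=\xi$ and $h^N=w$. It is *admissible* if $(h^{l-1},h^l)\in\mathcal G_l$ for every $l$.

The plant enters a certificate through a *dissipation function* $F(\xi,w)$ with $F(0,0)=0$. In [1] it is

$$F(\xi,w)=V(\zeta^+)-V(\zeta)+r^{\mathsf T}Mr+\|e\|^2-\gamma\|d\|^2, \tag{4}$$

with a positive definite quadratic storage function $V$. Stability and performance follow from the inequalities

$$\sum_{k=0}^K F(\xi_k,w_k)\le0,\qquad K\ge0. \tag{5}$$

We will also consider the *nominal loop* $x^+=Ax+Bw$, $v=Cx$, where $\xi=x$. For this loop we use

$$F(x,w)=V(Ax+Bw)-V(x)+\|x\|^\nu,\qquad V\ge0,\quad V(0)=0. \tag{6}$$

**Definition 1 (Layerwise certificate).** A layerwise certificate of degree $\nu$ for $F$ consists of forms $Q_1,\dots,Q_N$ of degree $\nu$ such that $Q_l\ge0$ on $\mathcal G_l$ and

$$F(h^0,h^N)+\sum_{l=1}^NQ_l(h^{l-1},h^l)\le0\quad\text{for every path }h. \tag{7}$$

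The full-order SDP [1, Thm. 1] is the strict version of (7) with $F$ as in (4) and

$$Q_l(u,y)=2y^{\mathsf T}\Lambda_l(\bar W_lu-y),\qquad\Lambda_l\succeq0\text{ diagonal}. \tag{8}$$

Definition 1 also covers every form in the input and output increments of a ReLU or tanh block that is nonnegative at all operating points. For ReLU, every secant slope in $[0,1]$ occurs. For tanh, one uses small increments, homogeneity and continuity. We do not require that (7) have a sum-of-squares proof.

**Definition 2 (Small-gain certificate).** A small-gain certificate of level $\kappa>0$ for $F$ consists of $\nu$-homogeneous functions $X,Z\ge0$ such that

$$F(\xi,w)\le Z(w)-X(\xi)\quad\text{for all }\xi,w, \tag{9a}$$

$$Z(\kappa h^N)\le X(h^0)\quad\text{for every admissible path }h. \tag{9b}$$

Thus $X$ and $Z$ measure the size of the network's input and output, and no term couples the two. Such a certificate carries no information about sign or phase.

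**Proposition 1.** *Suppose that $F$ has a small-gain certificate of level $\kappa$.*

1. *Let $T\ge0$ be an integer and let $|\kappa_k|\le\kappa$. Replace the network output at time $k$ by $\kappa_k$ times its output at time $k-T$, and by zero for $k<T$. Then (5) holds in the modified loop.*
2. *Consider the nominal loop with scalar $v,w$ and $F$ as in (6). Let $G(z)=C(zI-A)^{-1}B$. Let $L$ be the maximum of $|S_NW_N\cdots S_1W_1|$ over the slope matrices in (3). Then $A$ is Schur stable and $\kappa L\|G\|_\infty\le1$.*

Our objective is to find the level $\kappa$ at which every layerwise certificate yields a small-gain certificate. Its reciprocal bounds the advantage of the layerwise method.

## III. Quadratic Constraints and the Secant Factor

### A. Sectors Containing Zero

**Assumption 1.** $F$ is a quadratic form, and $F(0,w)\ge0$ for all $w$.

For (4), this holds if $w$ does not feed directly into the uncertain block. It also holds if the zero operator satisfies the IQC. Every example in [1] meets one of these conditions.

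**Theorem 1.** *Let $N\ge2$, $c=\cos(\pi/(N+1))$ and $\kappa=c^{N+1}$. Suppose that $F$ satisfies Assumption 1 and has a strict quadratic layerwise certificate $Q_1,\dots,Q_N$. Then there are positive definite quadratic forms $X,Z$ such that*

$$F(\xi,w)<Z(w)-X(\xi), \tag{10a}$$

$$Z(\kappa h^N)-X(h^0)+\sum_{l=1}^Nc^{2l}Q_l(h^{l-1},h^l)<0 \tag{10b}$$

*for all nonzero arguments. In particular, $F$ has a small-gain certificate of level $\kappa$. For each $N\ge2$, no larger level is valid for all such $F$.*

In the notation of [1, Lemma 1], the loop with network $\kappa\Delta_{\rm NN}$ is certified by

$$Y_1=-X,\qquad Y_2=\kappa^2Z,\qquad Y_3=0,$$

with multipliers $c^{2l}\Lambda_l$. The storage function, the IQC multiplier and the performance bound $\gamma$ are unchanged. Optimality follows from the classical cyclic example [12].

**Example 1.** Take scalar layers with $W_l=1$, and the plant

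$$x^+=x-\eta(x+\tau w),\qquad v=x,\qquad \eta,\tau>0.$$

The increments satisfy $w=sx$ with $s\in[0,1]$. Hence the loop is a contraction whenever $\eta(1+\tau)<2$. Appendix B shows that, for small $\eta$, the full-order SDP certifies each $\tau<\sec^{N+1}(\pi/(N+1))$. It also shows that no small-gain level exceeds $1/\tau$.

### B. Sectors Excluding Zero

Leaky ReLU and local sector bounds [4] give slope intervals that exclude zero. Let the diagonal matrices $C_l$ and $R_l$ contain the centers and radii of these intervals. The usual constraint is

$$Q_l(u,y)=\|R_l\bar W_lu\|_{\Lambda_l}^2-\|y-C_l\bar W_lu\|_{\Lambda_l}^2,\qquad \Lambda_l\succeq0\text{ diagonal}. \tag{11}$$

**Theorem 2.** *Let $N\ge3$ and $\sigma\ge1$. Suppose that $|C_l|\le\sigma R_l$ entrywise for all $l$, and that $\sigma\sin(\pi/N)<1$. Put*

$$t=\sqrt{1-\sigma^2\sin^2(\pi/N)}.$$

*If Assumption 1 holds and (7) holds strictly with the forms (11), then there are positive definite $X,Z$ satisfying (10) with $c$ replaced by $t$ and $\kappa=t^N$.*

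For fixed $\sigma$ we again have $\kappa=1-O(1/N)$. Moreover, (10a) gives $F(\xi,0)<0$, so the certificate also certifies the plant with the network removed. For example, suppose that all sectors have the form $[a,1]$ with $0\le a\le1/2$. Then $\sigma=3$ is allowed, and for $N\ge10$ this SDP cannot certify the stabilization of any unstable nominal plant.

## IV. Polynomial Constraints of Arbitrary Degree

A quadratic constraint on an interval of slopes also admits a disk of complex slopes. One might therefore expect Theorem 1 to be an effect of degree two. The main theorem shows that it is not.

**Theorem 3.** *Let $N\ge4$, and let $F$ be any real function with $F(0,0)=0$. If $F$ has a layerwise certificate of some even degree $\nu$, then $F$ has a small-gain certificate of level*

$$\kappa_N=\max\{1/16,\ e^{-400/N}\}. \tag{12}$$

By Theorem 1, $\kappa_N$ cannot be replaced by a number larger than $\cos^{N+1}(\pi/(N+1))=1-\pi^2/(2N)+O(N^{-2})$.

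### A. Storage and Supply Along the Depth

The proof treats the layer index as time. It compares analogues of Willems' available storage and required supply [17]. For a polynomial $f$ of degree at most $\nu$, let $\hat f(a,b)$ be the binary form of degree $\nu$ that equals $a^\nu f(b/a)$ for $a\ne0$.

**Lemma 1.** *Let $f_1,\dots,f_n$ be polynomials of degree at most $\nu$ that are nonnegative on $[0,1]$. Define*

$$\begin{aligned}
\mathsf A&=\max\Big\{\sum_{l=1}^n\hat f_l(a_{l-1},a_l):\ 1=a_0\ge a_1\ge\dots\ge a_n\ge0\Big\},\\
\mathsf R&=\min\Big\{-\sum_{l=1}^n\hat f_l(b_{l-1},b_l):\ 0=b_0\le b_1\le\dots\le b_n=1\Big\}.
\end{aligned} \tag{13}$$

*Then*

$$\mathsf R\le\min\{4,\ e^{100/(n+34)}\}^{\nu}\,\mathsf A.$$

Here $\mathsf A$ is the total slack gained by attenuating a signal, which the constraints allow. The number $\mathsf R$ is the total violation needed to create the same signal from zero, which they forbid. Over many layers, the slack pays for creating a signal of almost the same amplitude, uniformly in the degree.

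To prove Theorem 3, we set the middle layer $m=\lfloor N/2\rfloor$ to zero and define

$$X(\xi)=\sup_{h^0=\xi,\ h^m=0}\ \sum_{l\le m}Q_l,\qquad
Z(w)=\max\Big\{0,\ \inf_{h^m=0,\ h^N=w}\Big(-\sum_{l>m}Q_l\Big)\Big\}. \tag{14}$$

Inequality (9a) follows directly from (7). Inequality (9b) follows by applying Lemma 1 to each half of the network.

### B. Consequences

Theorem 3 and Proposition 1 give the following necessary condition.

**Corollary 1.** *In the setting of Proposition 1(2), let $N\ge4$. If $F$ has a layerwise certificate of any degree, then*

$$L\|G\|_\infty\le\min\{16,\ e^{400/N}\}.$$

In Example 1, $L=1$ and $|G(1)|=\tau$. Take $N=4$, $\tau>16$ and $\eta<2/(1+\tau)$. This loop is a contraction for all slopes, yet it has no layerwise certificate of any degree.

Constraints that link a bounded number of neighboring layers have the same limitation.

**Corollary 2.** *Suppose that the sum in (7) is replaced by a sum of forms of degree $\nu$ in the overlapping windows $(h^j,\dots,h^{j+J})$. Suppose that each form is nonnegative whenever all consecutive pairs in its window satisfy (3). If $N'=\lceil N/J\rceil\ge4$, then $F$ has a small-gain certificate of level $\kappa_{N'}$.*

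A fixed advantage greater than one therefore requires windows whose length is proportional to the depth.

## V. Recovering the Coupling With State-Dependent Constraints

The proof of Theorem 3 tests (7) on a path that starts and ends at zero. This is informative because the constraints do not change with the network input. Allowing them to change removes the obstruction.

**Definition 3 (Anchored certificate).** Consider the nominal loop and (6), with $V$ a form of degree $\nu$. An anchored certificate consists of forms $Q_l(x,u,y)$ of degree $\nu$ with two properties. First, $Q_l(x,u,y)\ge0$ for all $x$ and all $(u,y)\in\mathcal G_l$. Second, every path with $h^0=x$ satisfies

$$F(x,h^N)+\sum_{l=1}^NQ_l(x,h^{l-1},h^l)\le0.$$

Sum-of-squares formulations with multipliers in all variables, such as [9], [10], allow this kind of dependence.

**Theorem 4.**

1. *An anchored certificate of some degree exists if and only if $\operatorname{jsr}\{A+BS_N\bar W_N\cdots S_1\bar W_1\}<1$, where the slope matrices range as in (3).*
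2. *Let $v,w$ be scalar, let $L>0$, and suppose that $\operatorname{jsr}\{A,A+LBC\}<1$. Then there are $\nu$ and $V$, depending only on $(A,B,C,L)$, with the following property. Every network with entrywise nonnegative weights, no zero rows and $W_N\cdots W_1=L$ has an anchored certificate with this $\nu$ and $V$.*

Part 1 adapts the lifting argument for the joint spectral radius in [18], [19]. The hypothesis of part 2 is necessary, because the end-to-end slopes of such a network fill $[0,L]$. In Example 1, every pair with $\eta(1+\tau)<2$ is therefore certified at one degree for all $N$.

## VI. Implications and Limitations

Table I evaluates Theorem 1 at several depths, including some used in [1].

**Table I. Largest advantage of the full-order SDP over weighted small gain**

| $N$ | 2 | 3 | 20 | 40 | 100 | 5000 |
|---|---|---|---|---|---|---|
| $\sec^{N+1}(\pi/(N+1))$ | 8 | 4 | 1.266 | 1.128 | 1.050 | 1.001 |

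These values are consistent with the improvements reported in [1]. The small-gain baseline there restricts $Y_1$ and $Y_2$ to multiples of the identity. Theorem 1 shows that, up to the tabulated change in loop gain, matrix weights alone attain the performance of the full-order SDP. The factors refer to loop gain at fixed $\gamma$. They do not bound the ratio of two certified values of $\gamma$ near the stability boundary.

**Remark 1 (Dynamic multipliers).** The proof of Theorem 3 uses only two positivity properties: $Q_1(\xi,0)\ge0$, and $Q_l(h^{l-1},sh^l)\ge0$ on admissible paths for $s\in[0,1]$. It therefore applies when each $h^l$ is a signal on a finite horizon and $Q_l$ is a hard IQC valid for all slope-restricted activations, since $s\phi$ is again such an activation. Hard Zames–Falb constraints in nonincremental analysis are an example. Here $h^0$ ranges over the signals that the plant can produce. The function $F$ is the accumulated performance functional, set to $-\infty$ when the plant equations fail. Since $Z$ is even, the certified bound also holds for the network $-\kappa_N\Delta_{\rm NN}$.

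**Remark 2 (Smooth constraints).** Suppose that $F$ and the $Q_l$ are $C^\nu$ functions of order $O(\|\cdot\|^\nu)$ that satisfy the inequalities of Definition 1 near the origin. Each $\mathcal G_l$ is a cone, so the degree-$\nu$ Taylor terms satisfy the same inequalities everywhere. Theorem 3 then applies to the leading term of $F$.

Theorems 1–3 do not cover skip connections or constraints that exploit particular biases. They also do not cover nonincremental ReLU constraints such as $\phi(z)\ge z$, which attenuation violates. The weights (14) need not be polynomials. We have not tried to optimize the constants 16 and 400. Theorem 4(1) is an existence result and does not give an efficient algorithm.

## VII. Conclusion

For deep feedforward networks, layerwise certificates improve on weighted small-gain tests by a factor of only $1+O(1/N)$ in loop gain. The exact factor for quadratic constraints is the secant constant of the whole loop. Higher degree, dynamic multipliers and constraints on neighboring layers leave the order unchanged. Constraints that depend on the plant state do retain the sign of the feedback at every depth.

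## Appendix A. Omitted Proofs for Section II

### Proof of Proposition 1

For part 1, (9b) and homogeneity give $Z(w_k)\le X(\xi_{k-T})$ for $k\ge T$. Also $Z(w_k)=0$ for $k<T$. Summing (9a) and using $X\ge0$ proves (5).

For part 2, (9a) gives $F(x,0)\le0$. Hence $\sum_k\|A^kx\|^\nu\le V(x)$, and $A$ is Schur stable. We have $Z(w)=Z(1)w^\nu$, so (9b) gives $X(x)\ge Z(1)(\kappa LCx)^\nu$. Drive the plant from $x_0=0$ with an arbitrary input $w$, and sum (9a):

$$\sum_{k\le K}\big(\|x_k\|^\nu+Z(1)(\kappa Lv_k)^\nu\big)\le Z(1)\sum_{k\le K}w_k^\nu .$$

If $Z(1)=0$, then $B=0$ and the claim holds. Otherwise take $w_k=\cos(k\theta)$ with $\theta/\pi$ irrational, divide by $K$, and let $K\to\infty$. Equidistribution gives $\kappa L|G(e^{i\theta})|\le1$. Continuity extends this to all $\theta$. ∎

## Appendix B. Omitted Proofs for Section III

### A. Two Lemmas

**Lemma 2.** *Let $n\ge3$ and $|z|=1$. There is a complex random variable $\omega$ with $\omega^n=z$ and $\mathbb E\,\omega=\cos(\pi/n)$.*

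*Proof.* The $n$th roots of $z$ are the vertices of a regular polygon centered at zero. Its inscribed disk has radius $\cos(\pi/n)$. ∎

The next lemma is related to Ando's characterization of the numerical radius [20]. We use the matrix Fejér–Riesz theorem [21]. It states that a Hermitian matrix trigonometric polynomial of degree one that is positive semidefinite on $|z|=1$ equals $(zT+T')(zT+T')^*$ for some matrices $T,T'$.

**Lemma 3.** *Let $F(\xi,w)$ and $H(h)$ be real quadratic forms. Suppose that*

$$F(h^0,zh^N)+H(h)<0$$

*for all nonzero complex paths and all $|z|=1$. Then there are real quadratic forms $X,Z$ such that $F(\xi,w)<Z(w)-X(\xi)$ and $H(h)<X(h^0)-Z(h^N)$ hold strictly.*

*Proof.* The form $H$ is negative definite on the paths with $h^0=0$ and $h^N=0$. Maximizing over the interior layers thus gives a real quadratic form $\Phi(h^0,h^N)$. Write

$$-F=\begin{bmatrix}F_1&U\\U^{\mathsf T}&F_2\end{bmatrix},\qquad-\Phi=\begin{bmatrix}\Phi_1&U'\\U'^{\mathsf T}&\Phi_2\end{bmatrix}.$$

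By compactness there is $\epsilon>0$ such that $P=F_1+\Phi_1-2\epsilon I$ and $R=F_2+\Phi_2-2\epsilon I$ satisfy

$$\begin{bmatrix}P&zU+U'\\(zU+U')^*&R\end{bmatrix}\succ0\qquad(|z|=1).$$

Factor the Schur complement:

$$P-(zU+U')R^{-1}(zU+U')^*=(zT+T')(zT+T')^*.$$

Put $\Gamma=[UR^{-1/2},\,T]$, $\Gamma'=[U'R^{-1/2},\,T']$ and $\Omega=[R^{1/2},\,0]$. Then $P=(z\Gamma+\Gamma')(z\Gamma+\Gamma')^*$ on the unit circle. Comparing coefficients gives $\Gamma\Gamma'^*=0$ and $P=\Gamma\Gamma^*+\Gamma'\Gamma'^*$.

Let $\Pi$ be the orthogonal projector onto the range of $\Gamma^*$, so that $\Gamma\Pi=\Gamma$ and $\Gamma'\Pi=0$. Set $P_1=\Gamma\Gamma^*$ and $R_1=\Omega\Pi\Omega^*$. The Gram matrices of the rows of $\left[\begin{smallmatrix}\Gamma\\\Omega\Pi\end{smallmatrix}\right]$ and of $\left[\begin{smallmatrix}\Gamma'\\\Omega(I-\Pi)\end{smallmatrix}\right]$ are

$$\begin{bmatrix}P_1&U\\U^{\mathsf T}&R_1\end{bmatrix}\succeq0,\qquad\begin{bmatrix}P-P_1&U'\\U'^{\mathsf T}&R-R_1\end{bmatrix}\succeq0.$$

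Taking real parts, we may assume that $P_1$ and $R_1$ are real.

Define $X=F_1-P_1-\epsilon I$ and $Z=R_1-F_2+\epsilon I$. The forms $Z(w)-X(\xi)-F$ and $X(\xi)-Z(w)-\Phi$ equal the two displayed matrices plus $\epsilon I$. Both are positive definite. The claim for $H$ follows from $H\le\Phi$, together with $H<0$ on nonzero paths with zero endpoints. ∎

### B. Proof of Theorem 1

**Construction.** Fix $|z|=1$ and take $\omega$ from Lemma 2 with $n=N+1$. Given a nonzero complex path $h$, apply the strict inequality (7) to the path $((c\omega)^lh^l)_{l}$ and take expectations.

Write $Q_l(u,y)=Q^{11}(u)+2\operatorname{Re}Q^{12}(u,y)+Q^{22}(y)$. We have $Q^{11}\succeq0$, because $(u,0)\in\mathcal G_l$. Hence

$$\mathbb E\,Q_l\big((c\omega)^{l-1}u,(c\omega)^ly\big)=c^{2l-2}\big(Q^{11}+2c^2\operatorname{Re}Q^{12}+c^2Q^{22}\big)\ge c^{2l}Q_l(u,y).$$

Next, $(c\omega)^N=c^Nz\bar\omega$ and $\mathbb E\,\bar\omega=c$. Assumption 1 gives

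$$\mathbb E\,F(\xi,c^Nz\bar\omega w)=F(\xi,\kappa zw)+(c^{2N}-\kappa^2)F(0,w)\ge F(\xi,\kappa zw).$$

Therefore $F(h^0,\kappa zh^N)+\sum_lc^{2l}Q_l<0$. Apply Lemma 3 to $F(\xi,\kappa w)$ and $H=\sum_lc^{2l}Q_l$, and divide the resulting $Z$ by $\kappa^2$. This gives (10).

Setting $\xi=0$ in (10a) shows that $Z\succ0$. The path $(\xi,0,\dots,0)$ in (10b) shows that $X\succ0$. On admissible paths, (10b) implies (9b).

**Optimality.** In Example 1, let $\tau=\beta^{N+1}$ with $0<\beta<1/c$. Take

$$F=\frac{(x^+)^2-x^2}{\eta}=-2x(x+\tau w)+\eta(x+\tau w)^2,$$

and use (8) with $\Lambda_l=\beta^{2l}$. In the variables $y_l=\beta^lh^l$, the left side of (7) is

$$-2\sum_{l=0}^Ny_l^2+2\beta\Big(\sum_{l=1}^Ny_{l-1}y_l-y_Ny_0\Big)+\eta(y_0+\beta y_N)^2.$$

The large parenthesis is the quadratic form of an orthogonal matrix whose eigenvalues are the $(N+1)$th roots of $-1$. It is therefore at most $c\|y\|^2$. So (7) holds strictly for small $\eta$, and Assumption 1 holds as well.

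A small-gain certificate of level $\kappa'$ would give $F(1,-\kappa')\le Z(\kappa')-X(1)\le0$. This forces $1-\eta+\eta\tau\kappa'\le1$, that is, $\kappa'\le1/\tau$. Now let $\beta\uparrow1/c$. ∎

### C. Proof of Theorem 2

Put $\theta=\pi/N$, and note that $t\le\cos\theta$. Take $\omega$ from Lemma 2 with $n=N$, and apply (7) to $(\omega^lh^l)_l$. For vectors $y,a$,

$$\mathbb E\|\omega y-a\|_\Lambda^2=\|y-a\cos\theta\|_\Lambda^2+\sin^2\theta\,\|a\|_\Lambda^2.$$

It follows that $F(h^0,zh^N)+\sum_l\tilde Q_l<0$ for all $|z|=1$, where

$$\tilde Q_l(u,y)=t^2\|R_l\bar W_lu\|_{\Lambda_l}^2-\|y-\cos\theta\,C_l\bar W_lu\|_{\Lambda_l}^2.$$

Lemma 3 gives $X,Z$ satisfying (10a) and $Z(h^N)-X(h^0)+\sum_l\tilde Q_l<0$. Assumption 1 gives $Z\succ0$.

Eliminate $h^N,\dots,h^1$ from this negative definite form by the recursion

$$Z_N=Z,\qquad Z_{l-1}(u)=\max_y\,[\tilde Q_l(u,y)+Z_l(y)].$$

Schur complements preserve negative definiteness, so $Z_l\prec\Lambda_l$ for $l\ge1$, and $Z_0\prec X$. The choice $y=\cos\theta\,C_l\bar W_lu$ shows inductively that $Z_{l-1}\succeq0$. In particular, $X\succ0$.

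The function $\Theta_l(a)=\max_y[Z_l(y)-\|y-a\|_{\Lambda_l}^2]$ is a positive semidefinite quadratic form. Therefore

$$\begin{aligned}Z_{l-1}(u)&=t^2\|R_l\bar W_lu\|_{\Lambda_l}^2+\cos^2\theta\ \Theta_l(C_l\bar W_lu)\\&\ge t^2\|R_l\bar W_lu\|_{\Lambda_l}^2+t^2\,\Theta_l(C_l\bar W_lu)=\max_y\,[Q_l(tu,y)+Z_l(y)].\end{aligned}$$

Substitute $u=t^{l-1}h^{l-1}$ and $y=t^lh^l$, and sum over $l$:

$$Z(t^Nh^N)+\sum_lt^{2l}Q_l(h^{l-1},h^l)\le Z_0(h^0)\le X(h^0).$$

If $h^0\ne0$, the last inequality is strict. Otherwise the step at the first nonzero $h^l$ is strict, because $Z_l\prec\Lambda_l$. ∎

## Appendix C. Omitted Proofs for Section IV

### A. An Extrapolation Inequality

The following is a weighted Chebyshev inequality of a classical type [22]. We include the alternation argument.

**Lemma 4.** *Let $\alpha,\beta\ge0$. Let $f$ be a polynomial of degree at most $\nu$ with $0\le f(s)\le\alpha^2s+\beta^2(1-s)$ on $[0,1]$. Then, for $\psi\ge0$,*

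$$-f(\cosh^2\psi)\le\big(\alpha\cosh\psi\,\sinh((\nu-1)\psi)+\beta\sinh\psi\,\cosh((\nu-1)\psi)\big)^2.$$

*Proof.* By continuity we may assume $\alpha,\beta>0$. Let

$$\mathcal E(\theta)=(\alpha\cos\theta+i\beta\sin\theta)\,e^{i(\nu-1)\theta}.$$

For real $\theta$, its imaginary part is

$$\chi(\theta)=\alpha\cos\theta\,\sin((\nu-1)\theta)+\beta\sin\theta\,\cos((\nu-1)\theta).$$

The square $\chi^2$ is a linear combination of $\cos(2j\theta)$ for $0\le j\le\nu$. Hence $\chi(\theta)^2=f_*(\cos^2\theta)$ for a polynomial $f_*$ of degree at most $\nu$. This identity extends to complex $\theta$.

On $[0,\pi/2]$, the argument of $\mathcal E$ increases from $0$ to $\nu\pi/2$. Let $\theta_j$ be the point where it equals $j\pi/2$, and put $s_j=\cos^2\theta_j$. Then $1=s_0>\dots>s_\nu=0$. For even $j$, we have $f_*(s_j)=0$. For odd $j$, we have $f_*(s_j)=|\mathcal E(\theta_j)|^2=\alpha^2s_j+\beta^2(1-s_j)$. Thus $(-1)^j(f-f_*)(s_j)\ge0$ for all $j$.

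At any $t>1$, the $j$th Lagrange basis polynomial for these nodes has sign $(-1)^j$. Interpolation gives $f(t)\ge f_*(t)$ for $t\ge1$. Now put $\theta=i\psi$. ∎

### B. Proof of Lemma 1

**Step 1: Recursions.** Define $\mathsf A_n=0$ and

$$\mathsf A_{l-1}=\max_{s\in[0,1]}\,[f_l(s)+s^\nu\mathsf A_l].$$

Then $\mathsf A=\mathsf A_0\ge\mathsf A_1\ge\dots\ge\mathsf A_n$, and

$$0\le f_l(s)\le\mathsf A_{l-1}-s^\nu\mathsf A_l\qquad(0\le s\le1). \tag{15}$$

Let $\mathsf R_l$ be the minimum in (13) for $f_1,\dots,f_l$, so that $\mathsf R=\mathsf R_n$. Divide an optimal sequence for $\mathsf R_{l-1}$ by $t\ge1$ and append the value $1$. This gives

$$\mathsf R_l\le t^{-\nu}\big(\mathsf R_{l-1}-f_l(t)\big)\qquad(l\ge2). \tag{16}$$

The choice $t=1$ shows that $\mathsf R_l$ is nonincreasing in $l$.

By (15) and Lemma 4 with $\alpha^2=\beta^2=\mathsf A_{l-1}$, we have $-f_l(\cosh^2\psi)\le\mathsf A_{l-1}\sinh^2(\nu\psi)$. Divide by $\cosh^{2\nu}\psi$ and let $\psi\to\infty$ to get $-\hat f_l(0,1)\le4^{\nu-1}\mathsf A_{l-1}$. The sequence $(0,\dots,0,1)$ then gives

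$$\mathsf R_l\le4^\nu\mathsf A_{l-1}\qquad(1\le l\le n). \tag{17}$$

In particular, $\mathsf R\le4^\nu\mathsf A$.

It remains to treat the case $\mathsf R>\mathsf A>0$. Normalize $\mathsf A=1$, and write $\mathsf R=e^{\nu\epsilon}$ with $\epsilon>0$. Put

$$x_l=\frac{\log\mathsf R_l}{\nu},\qquad y_l=\epsilon-\frac{\log\mathsf A_l}{\nu},$$

with $y_n=\infty$. The sequence $x_l$ is nonincreasing, and $y_l$ is nondecreasing. By (17), $x_l\in[\epsilon,\log4]$ for $1\le l\le n$, and $y_l\in[\epsilon,\log4]$ for $l<n$.

**Step 2: One of the two sequences moves at each layer.** Fix $2\le l\le n$, and let $g=\max\{x_{l-1},y_{l-1}\}$. We claim that

$$y_l\ge y_{l-1}+\frac{g^2}{49}\qquad\text{or}\qquad x_l\le x_{l-1}-\frac{g^2}{49}. \tag{18}$$

Suppose that the first alternative fails. Then $\delta=\mathsf A_{l-1}-\mathsf A_l$ satisfies $\delta\le\nu g^2\mathsf A_{l-1}/49$. By (15) and $1-s^\nu\le\nu(1-s)$,

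$$f_l(s)\le\delta s+(\delta+\nu\mathsf A_l)(1-s)\le\nu\mathsf A_{l-1}\big[(g/7)^2s+(1-s)\big]. \tag{19}$$

Choose $\psi>0$ with $\cosh(\nu\psi)=e^{\nu g/6}$. The function $\log\cosh$ is convex and vanishes at zero. Since $\nu\ge2$, this gives

$$1+2\psi^2\le\cosh(2\psi)\le e^{g/3}\le4^{1/3}.$$

Hence $\psi^2<3/7$, and $\tanh\psi\ge\psi-\psi^3/3\ge6\psi/7$.

Apply Lemma 4 with the bound (19), and increase $(\nu-1)\psi$ to $\nu\psi$:

$$-f_l(\cosh^2\psi)\le\nu\mathsf A_{l-1}\sinh^2\psi\,\cosh^2(\nu\psi)\Big(1+\frac{g\tanh(\nu\psi)}{7\tanh\psi}\Big)^2.$$

The last parenthesis is at most $1+\nu g/6\le e^{\nu g/6}$. Also $x_{l-1}+y_{l-1}-\epsilon\ge g$, which means $\mathsf A_{l-1}\le e^{-\nu g}\mathsf R_{l-1}$. With $\lambda=e^{-\nu g/3}=1-\tanh^2(\nu\psi)$, we obtain

$$-f_l(\cosh^2\psi)\le\nu\lambda\sinh^2\psi\ \mathsf R_{l-1}.$$

Use (16) with $t=\cosh^2\psi$, followed by Bernoulli's inequality:

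$$\frac{\mathsf R_l}{\mathsf R_{l-1}}\le\Big(\frac{1+\lambda\sinh^2\psi}{\cosh^2\psi}\Big)^{\nu}=\big(1-\tanh^2\psi\,\tanh^2(\nu\psi)\big)^\nu.$$

Convexity also gives $u\tanh u\ge\log\cosh u$. Therefore

$$\tanh\psi\,\tanh(\nu\psi)\ge\frac{6}{7\nu}\,\nu\psi\tanh(\nu\psi)\ge\frac{6}{7\nu}\log\cosh(\nu\psi)=\frac g7.$$

This proves the second alternative in (18).

**Step 3: Counting layers.** Under the second alternative,

$$\frac1{x_l}-\frac1{x_{l-1}}\ge\frac{g^2}{49\,x_lx_{l-1}}\ge\frac1{49}.$$

It can thus occur at most $49(1/\epsilon-1/\log4)$ times. Under the first alternative, $y_l\ge y_{l-1}+y_{l-1}^2/49$, so

$$\frac1{y_{l-1}}-\frac1{y_l}\ge\frac1{49+y_{l-1}}\ge\frac1{51}.$$

It can occur at most $51/\epsilon$ times. Since $49/\log4>35$, we conclude that $n-1\le100/\epsilon-35$. That is, $\epsilon\le100/(n+34)$. ∎

### C. Proof of Theorem 3

Define $X$ and $Z$ by (14). The path $(\xi,0,\dots,0)$ gives $X(\xi)\ge Q_1(\xi,0)\ge0$. For any $w$, completing a first half-path by $(0,\dots,0,w)$ in (7) gives

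$$X(\xi)\le-F(\xi,w)-Q_N(0,w).$$

Also $0\le Z(w)\le\max\{0,-Q_N(0,w)\}$. So both functions are finite and vanish at zero. Scaling paths shows that both are $\nu$-homogeneous.

Any two half-paths in (14) can be joined at $h^m=0$. Apply (7) to the joined path and optimize each half. This proves (9a).

To prove (9b), fix an admissible path $\bar h$ and set

$$f_l(s)=Q_l(\bar h^{l-1},s\bar h^l).$$

Multiplying a slope matrix by $s\in[0,1]$ gives another slope matrix, so $f_l\ge0$ on $[0,1]$. Moreover, $Q_l(a\bar h^{l-1},b\bar h^l)=\hat f_l(a,b)$.

Let $\mathsf A',\mathsf R'$ be the numbers (13) for $f_1,\dots,f_{m-1}$. Let $\mathsf A'',\mathsf R''$ be those for $f_{m+1},\dots,f_{N-1}$. Each list has length at least $m-1\ge1$. With $\rho=\min\{4,e^{200/N}\}$, Lemma 1 gives

$$\mathsf R'\le\rho^\nu\mathsf A',\qquad\mathsf R''\le\rho^\nu\mathsf A''.$$

Let $a',b',a'',b''$ be the corresponding optimal sequences. We make three comparisons.

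1. Take $h^l=a'_l\bar h^l$ for $l<m$, and $h^m=0$. The $m$th term is nonnegative, so $\mathsf A'\le X(\bar h^0)$.
2. Take $h^l=b'_l\bar h^l$ for $l<m$, then $h^l=a''_{l-m}\bar h^l$ for $m\le l<N$, and $h^N=0$. This path starts and ends at zero. Its $m$th term is $f_m(1)\ge0$, and its $N$th term is a nonnegative multiple of $f_N(0)$. Since $F(0,0)=0$, (7) gives $\mathsf A''\le\mathsf R'$.
3. Take $h^l=b''_{l-m}\bar h^l$ for $m\le l<N$, and $h^N=\bar h^N$. The $N$th term is $f_N(1)\ge0$, so $Z(\bar h^N)\le\max\{0,\mathsf R''\}$.

Since $\mathsf A''\ge0$, these combine to give

$$Z(\bar h^N)\le\rho^\nu\mathsf A''\le\rho^\nu\mathsf R'\le\rho^{2\nu}\mathsf A'\le\rho^{2\nu}X(\bar h^0).$$

This is (9b) with $\kappa=\rho^{-2}=\kappa_N$. ∎

### D. Proof of Corollary 2

Keep $h^0$ as one block. Divide $h^1,\dots,h^N$ into $N'$ consecutive blocks of length $J$, the last possibly shorter. Each window meets at most two consecutive blocks. Collecting terms therefore gives an inequality of the form (7) with $N'$ links.

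Scaling the tail of an admissible segment by $s\in[0,1]$ leaves it admissible. Hence the two positivity properties stated in Remark 1 hold for the blocks, and the preceding proof applies. It produces a function $Z$ on the last block. Taking its infimum over all last blocks that end in $w$ preserves (9a) and (9b). ∎

## Appendix D. Omitted Proofs for Section V

### Proof of Theorem 4

Let $A_j$ be finitely many matrices with joint spectral radius $\varrho$. Let $\lambda_j>0$ satisfy $\varrho^\nu\sum_j\lambda_j<1$. Then the series

$$V(x)=\sum_{k\ge0}\ \sum_{j_1,\dots,j_k}\lambda_{j_1}\cdots\lambda_{j_k}\|A_{j_k}\cdots A_{j_1}x\|^\nu$$

converges to a nonnegative convex form of degree $\nu$. It satisfies

$$V(x)=\|x\|^\nu+\sum_j\lambda_jV(A_jx). \tag{20}$$

If $\varrho<1$, the convergence condition holds for all large $\nu$.

**Part 1.** An anchored certificate gives $V(x^+)\le V(x)-\|x\|^\nu$ for every choice of slopes. Thus $V$ is positive definite and decreases by a uniform factor, so the joint spectral radius is less than one.

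Conversely, apply (20) with $\lambda_j=1$ to the closed-loop matrices indexed by all patterns of slopes in $\{0,1\}$. Define

$$U_N(x,y)=V(Ax+By),\qquad U_{l-1}(x,u)=\sum_SU_l(x,S\bar W_lu),$$

where $S$ ranges over the diagonal matrices with entries in $\{0,1\}$. Each $U_l$ is nonnegative and convex in its second argument. Its maximum over the slope box is therefore attained at a vertex. It follows that

$$Q_l(x,u,y)=U_{l-1}(x,u)-U_l(x,y) \tag{21}$$

is nonnegative for $(u,y)\in\mathcal G_l$. The sum telescopes, and (20) gives

$$F+\sum_lQ_l=\|x\|^\nu-V(x)+U_0(x,x)=0.$$

**Part 2.** The joint spectral radius is continuous [23]. We can therefore choose $\lambda>0$ such that $A_1=A+LBC$ and $A_2=A-\lambda^{-1}LBC$ have joint spectral radius less than one. Take $\nu$ and $V$ from (20) with weights $1$ and $\lambda$. These depend only on $(A,B,C,L)$. Put

$$g(x,s)=V(Ax+LBs)+\lambda V(Ax-\lambda^{-1}LBs).$$

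This form is convex in $s$, and its $s$-derivative vanishes at $s=0$. Hence $g(x,ts)\le g(x,s)$ for $t\in[0,1]$.

Define $\omega_l=W_l\cdots W_1$ and $\mu_l^{\mathsf T}=L^{-1}W_N\cdots W_{l+1}$. Then $\omega_l>0$ and $\mu_l\ge0$ entrywise. The endpoint values are $\omega_0=\mu_0=1$, $\omega_N=L$ and $\mu_N=1/L$. Set

$$U_l(x,y)=\sum_i\mu_{l,i}\,\omega_{l,i}\,g(x,y_i/\omega_{l,i}).$$

Let $y=SW_lu$ for a slope matrix $S$. As in the data-processing inequality for $f$-divergences, Jensen's inequality gives

$$\omega_{l,i}\,g\Big(x,\frac{y_i}{\omega_{l,i}}\Big)\le\omega_{l,i}\,g\Big(x,\frac{(W_lu)_i}{\omega_{l,i}}\Big)\le\sum_j(W_l)_{ij}\,\omega_{l-1,j}\,g\Big(x,\frac{u_j}{\omega_{l-1,j}}\Big).$$

Multiply by $\mu_{l,i}$, sum over $i$, and use $\mu_l^{\mathsf T}W_l=\mu_{l-1}^{\mathsf T}$. We obtain $U_l(x,y)\le U_{l-1}(x,u)$.

Thus (21) defines valid constraints, with $U_0(x,Cu)$ in place of $U_0(x,u)$ in the first layer. Finally, $U_N(x,w)=g(x,w/L)\ge V(Ax+Bw)$. By (20),

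$$F+\sum_lQ_l\le\|x\|^\nu-V(x)+g(x,Cx)=0.\qquad∎$$

## References

[1] Z. Wang, P. Seiler, G. Dullerud, and B. Hu, "Scalable incremental robustness analysis of neural network feedback systems," arXiv:2609.22576, 2026.

[2] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, no. 6, 1997.

[3] M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. J. Pappas, "Efficient and accurate estimation of Lipschitz constants for deep neural networks," in *NeurIPS*, 2019.

[4] H. Yin, P. Seiler, and M. Arcak, "Stability analysis using quadratic constraints for systems with neural network controllers," *IEEE Trans. Autom. Control*, vol. 67, no. 4, 2022.

[5] Y. Xu and S. Sivaranjani, "ECLipsE: Efficient compositional Lipschitz constant estimation for deep neural networks," in *NeurIPS*, 2024.

[6] Z. Wang *et al.*, "On the scalability and memory efficiency of semidefinite programs for Lipschitz constant estimation of neural networks," in *ICLR*, 2024.

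[7] S. V. Noori, B. Hu, G. Dullerud, and P. Seiler, "A complete set of quadratic constraints for repeated ReLU and generalizations," arXiv preprint, 2024.

[8] N. Junnarkar, P. Seiler, and M. Arcak, "Polynomial constraints for robustness analysis of nonlinear systems," arXiv:2604.01198, 2026.

[9] M. Newton and A. Papachristodoulou, "Stability of non-linear neural feedback loops using sum of squares," arXiv:2204.03913, 2022.

[10] M. Korda, "Stability and performance verification of dynamical systems controlled by neural networks: Algorithms and complexity," arXiv:2102.02273, 2021.

[11] E. D. Sontag, "Passivity gains and the 'secant condition' for stability," *Syst. Control Lett.*, vol. 55, no. 3, pp. 177–183, 2006.

[12] M. Arcak and E. D. Sontag, "Diagonal stability of a class of cyclic systems and its connection with the secant criterion," *Automatica*, vol. 42, no. 9, pp. 1531–1537, 2006.

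[13] T. Chaffey, F. Forni, and R. Sepulchre, "Graphical nonlinear system analysis," arXiv:2107.11272, 2021.

[14] R. Pates, "A generalisation of the secant criterion," arXiv:2305.02088, 2023.

[15] A. Ponomarev, "Compositional small-gain and small-phase stability analysis," arXiv:2606.14745, 2026.

[16] Z. Wang, G. Prakriya, and S. Jha, "A quantitative geometric approach to neural-network smoothness," in *NeurIPS*, 2022.

[17] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[18] V. D. Blondel and Y. Nesterov, "Computationally efficient approximations of the joint spectral radius," *SIAM J. Matrix Anal. Appl.*, vol. 27, no. 1, 2005.

[19] P. A. Parrilo and A. Jadbabaie, "Approximation of the joint spectral radius using sum of squares," *Linear Algebra Appl.*, vol. 428, 2008.

[20] T. Ando, "Structure of operators with numerical radius one," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

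[21] M. A. Dritschel and J. Rovnyak, "The operator Fejér–Riesz theorem," in *A Glimpse at Hilbert Space Operators*. Birkhäuser, 2010.

[22] N. I. Achieser, *Theory of Approximation*. Ungar, 1956.

[23] R. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.
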